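# The Resolution Limit of (sub-)Riemannian PDE-G-CNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear units of a PDE-based group equivariant convolutional neural network (PDE-G-CNN) are erosions and dilations on the space of positions and orientations. They depend on a spatial anisotropy $\zeta$ and an exponent $\alpha>1$. Bellaard, Bon, Pai, Smets and Duits bounded the error made by approximating their kernels. However good the kernel is, an implementation keeps only finitely many numbers per feature map.

We determine how many numbers are needed for accuracy $\varepsilon$, up to constants and uniformly in $1\le\zeta\le\infty$. The answer changes at $\alpha=8/5$. Up to this value it is $\varepsilon^{-3/2}$ for every anisotropy. Above it, the cost grows with $\zeta$ and reaches $\varepsilon^{-4(1-1/\alpha)}$ in the sub-Riemannian limit. The lower bound holds for every continuous encoder and for every encoding in bits. It is attained by subsampling halfway through the evolution.

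The approximative kernels differ sharply in this respect. The combined kernel has the same cost as the exact one, up to a logarithm at $\alpha=8/5$. For $\alpha\le2$, morphological pooling of the half-angle kernel takes order $\zeta^3\varepsilon^{-3/2}$ numbers.

**Keywords:** Geometric deep learning, Morphological convolutions, Pooling, Metric entropy, sub-Riemannian geometry

## 1 Introduction

A neural network for image analysis spends much of its memory on feature maps. The usual remedy is *pooling*: a feature map is reduced to a smaller array, from which it is later restored. This matters especially for rotation equivariant networks that lift an image to the three-dimensional space $\mathbb M_2$ of positions and orientations.

In the PDE-G-CNNs of Smets et al. [2], the nonlinear units solve $\partial_tW=\pm\frac1\alpha\|\nabla W\|^\alpha$ on $\mathbb M_2$. They do so by morphological convolution with

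$$k_t=\frac t\beta\Big(\frac dt\Big)^\beta,\qquad \frac1\alpha+\frac1\beta=1. \tag{1}$$

Here $d$ is a left-invariant distance in which a sideways step costs $\zeta$ times as much as a forward step. The sub-Riemannian limit $\zeta=\infty$ is the standard model for line completion.

Bellaard et al. [1] study cheap substitutes for $d$. For their *half-angle* approximation they prove $\zeta^{-1}d\le\rho_b\le\zeta d$. For large $\zeta$ they propose a *combined* approximation $\rho_{com}$, which they support by plots and experiments. The local error estimate for the related logarithmic approximation has since been sharpened [3]. These results compare kernels on the continuum. They do not say what accuracy is possible with finite memory, and [1] lists memory reduction as future work. We find the limit on this accuracy, which no further improvement of the kernel can pass.

The closest earlier results are Euclidean. Bounded convex Lipschitz functions of $n$ variables have metric entropy of order $\varepsilon^{-n/2}$ [4]. Max-plus finite elements attain this rate [5], and it is optimal for quadratic basis functions [6]. Entropy estimates in $W^{1,1}$ are known for Hamilton–Jacobi equations with uniformly or strictly convex Hamiltonians [7, 8].

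For fixed finite $\zeta$ and $\alpha\le2$, the methods of [4, 5] give $\varepsilon^{-3/2}$ with a constant that depends on $\zeta$. They do not settle the limit $\zeta\to\infty$, in which the Hamiltonian degenerates and the Hausdorff dimension jumps to four. The limiting distance is locally semiconcave away from the diagonal [9], and horizontal semiconcavity up to the diagonal is studied in [10]. We need an estimate in all three directions that is sharp at every scale and every anisotropy.

That estimate explains the threshold. A geodesic of length $r$ can be rerouted, at extra cost $\varepsilon$, through a box around its midpoint. When $\zeta=\infty$ the box has volume of order $\varepsilon^{3/2}r^{4-3\beta/2}$. For $\beta>8/3$ the long geodesics therefore dictate the resolution, and for $\beta<8/3$ the short ones do.

### 1.1 Contributions

- Theorem 1 gives the sharp order of the memory needed by an exact erosion, for all $\alpha$ and $\zeta$ and all small $\varepsilon$.
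- Proposition 4 gives a pooling scheme that attains it. For $\alpha\le4/3$ an ordinary grid suffices, with second-order accuracy uniformly in $\zeta$ (Corollary 1).
- Propositions 5 and 6 show that morphological pooling of the half-angle kernel has a cost cubic in $\zeta$, and that the combined kernel removes this loss.

### 1.2 Outline

Section 2 fixes notation, and Section 3 defines the costs. Section 4 describes the shape of the kernels. Section 5 states and proves the main theorem, with one proof deferred to Appendix A. Section 6 concludes.

## 2 Preliminaries

**Coordinates.** We identify $\mathbb M_2$ with $SE(2)$ and write $p=(\mathbf x,\theta)$, where $\mathbf x=x+iy$ and $\theta\in[-\pi,\pi)$. The product is $(\mathbf x,\theta)(\mathbf x',\theta')=(\mathbf x+e^{i\theta}\mathbf x',\theta+\theta')$, and the identity is $p_0$. We use the half-angle coordinates of [1] and a fully rotated version of them:

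$$b^1+ib^2=e^{-i\theta/2}\mathbf x,\qquad \xi+i\eta=e^{-i\theta}\mathbf x.$$

A *box* is a left translate of $B(h,h')=\{|\xi|\le h,\ |\theta|\le h,\ |\eta|\le h'\}$.

**Metric.** The left-invariant frame is

$$\mathcal A_1=\cos\theta\,\partial_x+\sin\theta\,\partial_y,\qquad \mathcal A_2=-\sin\theta\,\partial_x+\cos\theta\,\partial_y,\qquad \mathcal A_3=\partial_\theta.$$

Its dual frame is $\omega^1=\mathrm d\xi-\eta\,\mathrm d\theta$, $\omega^2=\mathrm d\eta+\xi\,\mathrm d\theta$, $\omega^3=\mathrm d\theta$. By rescaling space and distance we reduce the metric parameters $(w_1,w_2,w_3)$ of [1] to $(1,\zeta,1)$, so that

$$\mathcal G=(\omega^1)^2+\zeta^2(\omega^2)^2+(\omega^3)^2,\qquad 1\le\zeta\le\infty.$$

For $\zeta=\infty$ only horizontal curves, those with $\omega^2=0$, are allowed. Minimizing geodesics exist in all cases. We write $d(p)=d(p_0,p)$.

**Erosion.** Fix $L,R>0$, and put $\Omega=\{|\mathbf x|\le L\}\subset\mathbb M_2$ and $A=R^\beta$. An *input* is any function $U:\mathbb M_2\to[0,A]$. For a continuous $\rho\ge0$ with $\rho(p_0)=0$, define

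$$E_\rho U(p)=\inf_{q\in\mathbb M_2}\big(K(p,q)+U(q)\big),\qquad K(p,q)=\rho(q^{-1}p)^\beta,\qquad p\in\Omega.$$

The constant factor in (1) has been absorbed into the data. The choice $q=p$ contributes at most $A$. Hence $E_\rho$ is unchanged if we replace $K$ by $\min(K,A)$, or discard the pairs with $K>A$. Dilation follows by changing signs, so we treat erosion only.

**Constants.** Constants, including those in $\lesssim$ and $\asymp$, may depend on $\alpha$, $L$, $R$ and the parameter $\mu$ of Section 4. They never depend on $\zeta$ or $\varepsilon$. We assume $0<\varepsilon\le\varepsilon_0$ for a sufficiently small constant $\varepsilon_0$.

## 3 Erosion with Finite Memory

An implementation consists of an encoder, which turns $U$ into a code, and a decoder, which turns the code into a function on $\Omega$. It has *accuracy* $\varepsilon$ if this function is within $\varepsilon$ of $E_\rho U$ in the supremum norm, for every input.

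**Definition 1.** For given $\rho$ and $\varepsilon$, we consider the least $N$ that allows accuracy $\varepsilon$ in each of three models.

- $N_{bit}$: the code has $N$ bits, and both maps are arbitrary.
- $N_{cont}$: the code lies in $\mathbb R^N$, the encoder is continuous in the supremum norm, and the decoder is arbitrary.
- $N_{mor}$: the code is $c_j=\inf_q(g_j(q)+U(q))$ for $1\le j\le N$, and the decoder returns $\min_j(f_j+c_j)$. Here $f_j$ and $g_j$ are fixed real functions that are bounded below.

The second model covers neural encoders of any size with continuous activations. The third covers weighted min-pooling and unpooling on arbitrary sample sets, as in morphological pyramids [11]. Clearly $N_{cont}\le N_{mor}$.

**Proposition 1 (Kernel form of pooling).** *Let $\tilde K(p,q)=\min_j(f_j(p)+g_j(q))$.*

1. *If $\tilde K\ge\min(K,A)$ everywhere and $\tilde K\le K+\varepsilon$ where $K\le A$, then the accuracy is $\varepsilon$.*
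2. *If the accuracy is $\varepsilon<A/4$, then $\tilde K\ge\min(K,A)-\varepsilon$ everywhere and $\tilde K\le K+\varepsilon$ where $K\le A/2$.*

*Proof.* The decoder returns $\inf_q(\tilde K(p,q)+U(q))$, which gives the first part.

For the second, let $U$ be $0$ at $q$ and $A$ elsewhere. Then $E_\rho U(p)=\min(K(p,q),A)$, and the lower bound on $\tilde K$ follows. In particular $\tilde K\ge-\varepsilon$. The points other than $q$ thus contribute at least $A-\varepsilon>A/2+\varepsilon$, which forces the upper bound. ∎

Rounding the $c_j$ would cost about $\log(1/\varepsilon)$ bits each. Successive refinement avoids this factor, as in [12].

**Proposition 2 (From numbers to bits).** *We have*
$$N_{bit}(3\varepsilon)\le3\sum_{k\ge0:\ 3\cdot2^k\varepsilon<A}N_{mor}(2^k\varepsilon).$$

*Proof.* Take a morphological implementation of accuracy $\delta$ with $N=N_{mor}(\delta)$. For an output $W=E_\rho U$, put $\hat c_j(W)=\sup_\Omega(W-f_j)$. Then $\hat c_j(W)\le c_j+\delta$, so

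$$W\le\min_j\big(f_j+\hat c_j(W)\big)\le W+2\delta.$$

The map $\hat c$ is 1-Lipschitz for the supremum norms. It therefore sends a set of outputs of diameter at most $6\delta$ into a cube of side $6\delta$. Cutting this cube into $6^N$ cubes of side $\delta$ splits the set into pieces of diameter at most $3\delta$. The set of all outputs has diameter at most $A$. Iterate over $\delta=2^k\varepsilon$ in decreasing order, and encode the final piece. ∎

## 4 Distance Approximations

Put $H=(b^1)^2+\theta^2$. In our normalization, the approximations of [1] are

$$\rho_b^2=H+\zeta^2(b^2)^2,\qquad \rho_{sr}^4=H^2+\mu^2(b^2)^2,\qquad l^2=H+(b^2)^2,$$

$$\rho_{com}=\max\big(l,\min(\rho_b,\rho_{sr})\big).$$

Here $\mu=\nu^2(w_1+w_3)^2/(w_1w_3)$, which exceeds $10$ for the value $\nu=1.6$ recommended in [1]. For $\zeta=\infty$ the minimum is read as $\rho_{sr}$.

**Lemma 1 (Switching).** *Let $\rho=\min(\rho_b,\rho_{sr})$. Then $\rho=\rho_b$ where $\rho\le\mu/(2\zeta)$, and $\rho=\rho_{sr}$ where $\rho\ge\mu/\zeta$. Moreover $\rho=\rho_{com}$ where $\rho\le\mu/2$.*

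*Proof.* All these functions agree when $b^2=0$. Otherwise $l^2$, $\rho_b^2$ and $\rho_{sr}^2$ equal $H+\gamma(b^2)^2$ with $\gamma=1$, $\zeta^2$ and $\mu^2/(\rho_{sr}^2+H)$, respectively. Use $0\le H\le\rho_{sr}^2$ to compare these coefficients. If $\rho_{sr}<\rho_b$, then $\rho_{sr}>\mu/(2\zeta)$. If $\rho_b<\rho_{sr}$, then $\rho_{sr}<\mu/\zeta$. If $\rho_{sr}<l$, then $\rho_{sr}>\mu/2$. ∎

Whenever we discuss the combined kernel we assume $R\le\mu/2$. By Lemma 1, dropping $l$ then leaves the erosion unchanged. From here on we therefore take $\rho_{com}=\min(\rho_b,\rho_{sr})$.

The relative sideways width of a kernel at radius $r$ is

$$\sigma(r)=\max(r,1/\zeta)\quad\text{for }d\text{ and }\rho_{com},\qquad \sigma(r)=1/\zeta\quad\text{for }\rho_b.$$

**Lemma 2 (Width of the kernels).** *Let $\rho\in\{d,\rho_b,\rho_{com}\}$. Then $\rho\ge|\theta|$, with equality when $\mathbf x=0$. Where $\rho\le1$, the quantity $S=\sqrt{\rho^2-\theta^2}$ satisfies*

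$$|b^1|\le S,\qquad |b^2|\le C_0\,\sigma(\rho)\,S. \tag{2}$$

*For the exact distance and $0<r\le1$, we also have $d<r$ on $B(r/40,\,r\sigma(r)/40)$.*

*Proof.* The first claim is immediate, and so is (2) for $\rho_b$. For $\rho_{sr}$, use $\rho_{sr}^2\ge H$ and $\mu^2(b^2)^2\le\rho_{sr}^4-\theta^4\le2\rho_{sr}^2S^2$. This gives (2) for $\rho_{com}$.

For $d$, take a minimizing curve with angle $\vartheta$ and spatial velocity $(u_1+iu_2)e^{i\vartheta}$. The total variation of $\vartheta$ is at most $d\le1$, so $|\vartheta-\theta/2|\le d/2$. Minkowski's inequality gives $\int\sqrt{u_1^2+\zeta^2u_2^2}\le S$. Since

$$b^1+ib^2=\int(u_1+iu_2)e^{i(\vartheta-\theta/2)},$$

we obtain $|b^1|\le S$ and $|b^2|\le(d/2+1/\zeta)S$.

For the last claim, reach a point by turning over $\theta$, advancing by $\xi$, and shifting sideways by $\eta$. Done directly, the shift costs $\zeta|\eta|$. Alternatively, with $a=\sqrt{|\eta|}\le1$, reverse over a distance $a$, turn by $\arctan a$, drive to the target, and turn back. This costs at most $5a$. So $d\le|\theta|+|\xi|+\min(\zeta|\eta|,5\sqrt{|\eta|})$, which is less than $r$ on the box. ∎

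## 5 Main Theorem and Analysis

**Theorem 1 (Memory cost of morphological kernels).** *Fix $\alpha>1$. For $1\le\zeta\le\infty$ and $0<\varepsilon\le\varepsilon_0$, put $Z=\min(\zeta,\varepsilon^{-1/\beta})$ and*

$$M=\begin{cases}\varepsilon^{-3/2}&\text{if }\alpha\le8/5,\\ \varepsilon^{-3/2}\,Z^{4-3\beta/2}&\text{if }8/5\le\alpha\le2,\\ \varepsilon^{-3/\beta}\,Z&\text{if }\alpha\ge2.\end{cases}$$

- *For the exact kernel, $N_{bit}\asymp N_{cont}\asymp N_{mor}\asymp M$.*
- *For the combined kernel with $R\le\mu/2$, the same holds if $\alpha\ne8/5$. If $\alpha=8/5$, all three costs lie between constant multiples of $M$ and $M\log(2Z)$.*
- *For the half-angle kernel with $\zeta<\infty$,*
$$N_{mor}\asymp\zeta^3\varepsilon^{-3/2}+\zeta\varepsilon^{-3/\beta},\qquad N_{bit},\,N_{cont}\gtrsim\zeta\,\varepsilon^{-\max(3/2,\,3/\beta)}.$$

In particular, the best accuracy that $N$ numbers or bits allow for a sub-Riemannian erosion is of order $N^{-\min(2/3,\,\beta/4)}$.

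*Proof.* Define

$$r_\varepsilon=\varepsilon^{1/\beta},\qquad h_\varepsilon(r)=\sqrt{\varepsilon r^{2-\beta}},\qquad M_\rho=\max_{r_\varepsilon\le r\le1}\frac1{h_\varepsilon(r)^3\sigma(r)}. \tag{3}$$

For $d$ and $\rho_{com}$, the function being maximized is $\varepsilon^{-3/2}r^{3\beta/2-3}\min(\zeta,1/r)$. Its maximum is at $r=1$ if $\beta\ge8/3$, at $r=1/Z$ if $2\le\beta\le8/3$, and at $r=r_\varepsilon$ if $\beta\le2$. Thus $M_\rho=M$. For $\rho_b$ we get $M_\rho=\zeta\varepsilon^{-\max(3/2,3/\beta)}$. The claims now follow from the results below.

- The lower bounds are Propositions 3 and 5.
- The upper bounds on $N_{mor}$, and hence on $N_{cont}$, are Propositions 4 and 6.
- The upper bounds on $N_{bit}$ follow from Proposition 2, since $M(2^k\varepsilon)\le2^{-3k/2}M(\varepsilon)$. The terms with $2^k\varepsilon>\varepsilon_0$ add only a constant. ∎

### 5.1 A Lower Bound for Every Encoder

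We construct many outputs whose values at $n$ points can be varied independently. The passage from such a family to continuous encoders is the Borsuk–Ulam argument of [13].

**Proposition 3 (Independent values).** *For $\rho\in\{d,\rho_b,\rho_{com}\}$ we have $N_{bit},N_{cont}\gtrsim M_\rho$.*

*Proof.* Fix $r_0\le1/2$ with $(1+\beta)r_0^\beta\le A/2$, and a large constant $C_1$. Let $C_1^{2/\beta}r_\varepsilon\le r\le r_0$ and $h=C_1h_\varepsilon(r)$. Then $h\le r$ and $r^{\beta-2}h^2=C_1^2\varepsilon$.

Let $q_j=(\mathbf x_j,\theta_j)$, $1\le j\le n$, be all the points of $\Omega$ with

$$\theta_j\in h\mathbb Z\cap[0,r_0],\qquad e^{-i(\theta_j+r/2)}\mathbf x_j\in h\mathbb Z+2iC_0\sigma(r)h\,\mathbb Z.$$

Then $n\gtrsim1/(h^3\sigma(r))$. Our range of $r$ differs from that in (3) only by constant factors at its ends, so we can choose $r$ with $n\gtrsim M_\rho$.

Put $p_j=(\mathbf x_j,\theta_j+r)$, so that $K(p_j,q_j)=r^\beta$. We claim that for $j\ne k$,

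$$K(p_k,q_j)\ge r^\beta+\beta r^{\beta-1}(\theta_k-\theta_j)+3\varepsilon. \tag{4}$$

Suppose first that $\theta_j\ne\theta_k$. Then $K(p_k,q_j)\ge|r+\theta_k-\theta_j|^\beta$ and $|\theta_k-\theta_j|\ge h$. Convexity gives $|1+s|^\beta\ge1+\beta s+c\min(s^2,1)$ for all real $s$. This yields (4) with the margin $cC_1^2\varepsilon$ in place of $3\varepsilon$.

Suppose next that $\theta_j=\theta_k$. Then $q_j^{-1}p_k$ has angle $r$, and its coordinate $b^1+ib^2$ is a nonzero point of the lattice above. If $S<h$ there, then $\rho<2r\le1$, and (2) gives $|b^1|<h$ and $|b^2|<2C_0\sigma(r)h$. This is impossible. Hence $K(p_k,q_j)\ge(r^2+h^2)^{\beta/2}\ge r^\beta+cC_1^2\varepsilon$. Taking $C_1$ large proves (4).

For $a\in[0,3\varepsilon]^n$, define $U_a(q_j)=\beta r^{\beta-1}\theta_j+a_j$, and $U_a=A$ elsewhere. By (4) and the choice of $r_0$,

$$E_\rho U_a(p_k)=r^\beta+\beta r^{\beta-1}\theta_k+a_k.$$

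At accuracy $\varepsilon$, two parameters that differ by $3\varepsilon$ in some coordinate cannot share a code. The vertices of the cube therefore give $N_{bit}\ge n$. If $N<n$, the Borsuk–Ulam theorem says that a continuous map to $\mathbb R^N$ identifies two antipodal points on the boundary of the cube. So $N_{cont}\ge n$ as well. ∎

### 5.2 Moving a Midpoint

The upper bound for the exact kernel rests on a second-order estimate. The curvature of $\mathcal G$ is unbounded as $\zeta\to\infty$, so we obtain it by deforming curves with maps that preserve the horizontal planes.

**Lemma 3 (Stability of midpoints).** *There is a constant $s_1\in(0,1/40]$ with the following property. Let $0<r\le1$ and $d(p,q)\ge2r$, and let $m$ be the midpoint of a minimizing geodesic from $p$ to $q$. If $0<s\le s_1$ and $z\in mB(sr,sr\sigma(r))$, then*

$$2^{\beta-1}\big(d(p,z)^\beta+d(z,q)^\beta\big)\le(1+Cs^2)\,d(p,q)^\beta.$$

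*Proof.* By left-invariance take $m=p_0$. Write $\sigma=\sigma(r)$ and $(\xi,\eta,\theta)=(rX,r\sigma Y,r\Theta)$. Then

$$r^{-2}\mathcal G=(e^1)^2+(\zeta\sigma)^2(e^2)^2+(e^3)^2,$$

$$e^1=\mathrm dX-r\sigma Y\,\mathrm d\Theta,\qquad e^2=\mathrm dY+\tfrac r\sigma X\,\mathrm d\Theta,\qquad e^3=\mathrm d\Theta.$$

By Lemma 2, both $p$ and $q$ lie outside the cube $Q=[-\frac1{40},\frac1{40}]^3$ in these coordinates.

*A family of deformations.* Fix a smooth $\chi$ that is supported in the interior of $Q$ and equals $1$ near $0$. For $a\in\mathbb R^3$ with $|a|\le1$, put $\psi=\chi\cdot(a_2+a_3X-a_1\Theta)$ and

$$V_a=(X\psi_Y-\psi_\Theta)\,\partial_X+(\psi-X\psi_X)\,\partial_Y+\psi_X\,\partial_\Theta.$$

By Cartan's formula, the Lie derivative of $\kappa=\mathrm dY+X\,\mathrm d\Theta$ along $V_a$ is $\psi_Y\kappa$. So the time-one flow $\Phi_a$ preserves $\ker\kappa$. It is the identity outside $Q$, and $\Phi_{-a}=\Phi_a^{-1}$.

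In these coordinates the family $\Phi_a$ does not depend on $r$ or $\zeta$, and $V_a(0)=a$. For small $s_1$, the inverse function theorem gives $z=\Phi_a(0)$ with $|a|\le Cs$.

*Their effect on lengths.* Write $\Phi_a^*e^j=\sum_kP^j_k(a)e^k$. The matrix $P$ depends smoothly on $a$, on the point of $Q$, and on the parameters $r\sigma,\,r/\sigma\in[0,1]$. Also $P(0)=I$. Hence, uniformly,

$$P(a)=I+O(|a|),\qquad P(a)+P(-a)=2I+O(|a|^2). \tag{5}$$

Passing to the orthonormal coframe conjugates $P$ by $\mathrm{diag}(1,\zeta\sigma,1)$. Since $\zeta\sigma\ge1$, only the entries $P^2_1$ and $P^2_3$ can grow. But if $\zeta\sigma>1$, then $\sigma=r$ and $e^2=\kappa$, so these two entries vanish. Thus (5) also holds in the orthonormal coframe. For $\zeta=\infty$, horizontal vectors stay horizontal, and we use the block of $P$ with indices $1$ and $3$.

For every admissible tangent vector $w$, it follows from (5) that

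$$\|\mathrm d\Phi_{\pm a}w\|\le(1+C|a|)\|w\|,\qquad \|\mathrm d\Phi_aw\|+\|\mathrm d\Phi_{-a}w\|\le(2+C|a|^2)\|w\|.$$

For the second inequality, add the squared norms, so that the linear terms cancel, and apply Cauchy–Schwarz.

*Their effect on distances.* Put $D=d(p,q)/2$ and $z_\pm=\Phi_{\pm a}(0)$, and write $d(p,z_\pm)=(1+\delta_\pm)D$. The maps $\Phi_{\pm a}$ fix $p$ and are $(1+Cs)$-bi-Lipschitz, so $|\delta_\pm|\le Cs$. Applying them to a minimizing geodesic from $p$ to $m$ gives $\delta_++\delta_-\le Cs^2$. By Taylor's formula,

$$d(p,z_+)^\beta+d(p,z_-)^\beta\le(2+Cs^2)D^\beta.$$

The same holds for $q$. Add the two inequalities and subtract $d(p,z_-)^\beta+d(z_-,q)^\beta\ge2D^\beta$, which follows from the triangle inequality and convexity. ∎

### 5.3 Optimal Pooling of the Exact Kernel

The boxes of Lemma 3 have different shapes for different $r$. One sample set can meet all of them at no extra cost.

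**Lemma 4 (Sample sets).** *Let $0<V\le\delta\le1$. There is a set $\Lambda\subset\mathbb M_2$ with $|\Lambda|\lesssim1/V$ that meets every box $mB(h,h')$ with*

$$|\mathbf x_m|\le L+R,\qquad h\le\delta,\qquad \delta h\le h'\le h,\qquad h^2h'\ge V.$$

*Proof.* The first $N$ points of the Halton sequence in bases $2,3,5$ meet every axis-parallel box in $[0,1]^3$ of volume at least $240/N$; compare [14]. Indeed, such a box contains a product of base-2, base-3 and base-5 intervals of volume $2^{-a}3^{-b}5^{-c}\ge1/N$. By the Chinese remainder theorem, the sequence visits this product once in every $2^a3^b5^c$ steps.

Divide the circle into equal arcs $I_j$ of length between $\delta/2$ and $\delta$, and pick $\theta_j\in I_j$. Over $I_j$ use the coordinates $(e^{-i\theta_j}\mathbf x,\theta)$. Place $\lceil C\delta/V\rceil$ rescaled Halton points in the slab $[-L-R-1,L+R+1]^2\times I_j$. In total this uses $O(1/V)$ points.

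Given $mB(h,h')$, choose an interval $J$ of length $h/2$ with $\theta_m\in J\subset I_j$ for some $j$. A rotation by at most $\delta$ maps $[-\frac h2,\frac h2]\times[-\frac{h'}2,\frac{h'}2]$ into $[-h,h]\times[-h',h']$. So over $J$, our box contains an axis-parallel box of the slab with sides $h$, $h'$ and $h/2$. Its volume is at least $V/2$, so it contains a sample point if $C$ is large. ∎

**Proposition 4 (Subsampling at half time).** *For the exact kernel, accuracy $\varepsilon$ is attained by $f_z=g_z=2^{\beta-1}d(z,\cdot)^\beta$, with $z$ ranging over a set $\Lambda$ of size $O(M)$.*

Since $k_{t/2}=2^{\beta-1}k_t$, this scheme erodes for half the time, keeps only the values on $\Lambda$, and then erodes for the remaining half.

*Proof.* The triangle inequality and convexity give $\tilde K\ge K$.

Take $\Lambda$ from Lemma 4 with $\delta=r_\varepsilon$ and $V=s_1^3/M$. We claim that it meets all the boxes

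$$mB\big(s_1h_\varepsilon(r),\ s_1h_\varepsilon(r)\sigma(r)\big),\qquad r_\varepsilon\le r\le1,\quad|\mathbf x_m|\le L+R. \tag{6}$$

If $\beta\ge2$, then $h_\varepsilon(r)\le r_\varepsilon\le\sigma(r)\le1$, and the lemma applies by (3). If $\beta<2$, each box contains the one for $r=r_\varepsilon$, to which the lemma applies.

Now let $p\in\Omega$ and $d(p,q)\le R$, and let $m$ be a midpoint. If $d(p,q)\ge2r_\varepsilon$, take $z\in\Lambda$ in the box (6) with $r=\min(d(p,q)/2,1)$. Lemma 3 with $s=s_1\sqrt{\varepsilon/r^\beta}$ gives $f_z(p)+g_z(q)\le K(p,q)+C\varepsilon$. Otherwise take $r=r_\varepsilon$. Then $d(m,z)\le r_\varepsilon$ by Lemma 2, so $f_z(p)+g_z(q)\le C\varepsilon$.

Proposition 1 gives accuracy $C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ changes $M$ by a bounded factor. ∎

**Corollary 1 (Ordinary grids).** *Let $\Lambda$ be the grid of spacing $\delta=2\pi/n$ in $(x,y,\theta)$, restricted to $|\mathbf x|\le L+R+1$. As $\delta\to0$, the scheme of Proposition 4 has accuracy $O(\delta^2)$ uniformly in $\zeta$ if and only if $\alpha\le4/3$.*

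*Proof.* If $\beta\ge4$, then $h_\varepsilon(r)\sigma(r)\ge\sqrt\varepsilon\,r^{2-\beta/2}\ge\sqrt\varepsilon$. So the grid meets all the boxes (6) when $\varepsilon=C\delta^2$.

Conversely, let $\zeta=\infty$, and let $U$ be $0$ at $p=(i\delta/2,0)$ and $A$ elsewhere. A horizontal curve of length $\ell$ from $p$ changes $y$ by at most $\ell^2$. Hence $d(p,\Lambda)\ge\sqrt{\delta/2}$, and the error at $p$ is at least $c\delta^{\beta/2}$. For $\beta<4$ this is not $O(\delta^2)$. ∎

### 5.4 Pooling the Approximative Kernels

For the half-angle kernel we measure volume in the space of pairs (point, gradient). The gradients of the kernel fill a volume of order $\zeta^3$, and one pair $(f_j,g_j)$ can account for only $O(\varepsilon^{3/2})$ of it. The last step uses Minty's change of variables for monotone sets [15].

**Proposition 5 (Cubic cost of the half-angle kernel).** *For $\rho_b$ we have $N_{mor}\gtrsim\zeta^3\varepsilon^{-3/2}$.*

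*Proof.* For bounded $\zeta$ this follows from Proposition 3, so let $\zeta$ be large.

*Step 1: coordinates.* We use the kinematic chart of Blaschke and Grünwald (see [16]):

$$u=(x+ys,\ y-xs,\ s),\qquad s=\tan(\theta/2).$$

Let primes denote the coordinates of $q$. If $|\theta-\theta'|<\pi$, then $b^2(q^{-1}p)=\operatorname{Im}\big((\mathbf x-\mathbf x')e^{-i(\theta+\theta')/2}\big)$. Expanding this gives

$$b^2(q^{-1}p)=\cos\tfrac\theta2\cos\tfrac{\theta'}2\ \ell_q(u),\qquad \ell_q(u)=u_2-u_2'-u_1u_3'+u_3u_1'. \tag{7}$$

The function $\ell_q$ is affine.

Fix a closed cube $Q$ around $u=0$ inside $\Omega\cap\{|\theta|\le1\}$, and $r_1\in(0,1]$ with $r_1^\beta\le A/4$. Put

$$T=\{(p,q):p\in Q,\ \rho_b(q^{-1}p)\le r_1\},\qquad \Sigma=\{(u,\nabla_uK(p,q)):(p,q)\in T\}\subset\mathbb R^6.$$

Every $q$ that occurs in $T$ has $|\theta'|\le2$ and $|\mathbf x'|\le L+1$.

*Step 2: $\Sigma$ has volume $\gtrsim\zeta^3$.* Write $v=(b^1,\zeta b^2,\theta)$, so that $\rho_b=|v|$. Differentiation gives

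$$\begin{pmatrix}\mathcal A_1\\ \mathcal A_2\\ \mathcal A_3\end{pmatrix}\rho_b^\beta=\beta|v|^{\beta-2}\begin{pmatrix}v_1\cos\frac{v_3}2+\zeta v_2\sin\frac{v_3}2\\ -v_1\sin\frac{v_3}2+\zeta v_2\cos\frac{v_3}2\\ v_3-\frac12(\zeta-\zeta^{-1})v_1v_2\end{pmatrix}.$$

Divide by $\zeta$ and let $\zeta\to\infty$. Near $v=(0,r_1/2,0)$, these maps converge in $C^1$ to

$$v\mapsto\beta|v|^{\beta-2}v_2\,\big(\sin\tfrac{v_3}2,\ \cos\tfrac{v_3}2,\ -\tfrac{v_1}2\big).$$

At that point, the three partial derivatives of the limit are nonzero multiples of the third, second and first basis vectors. By the inverse function theorem, the gradients of $\rho_b^\beta$ on $\{\rho_b\le r_1\}$ fill a ball of radius $c\zeta$ for all large $\zeta$. By left-invariance, each fibre of $\Sigma$ over $Q$ is the image of this set of gradients under a change of frame with determinant $\asymp1$. The claim follows.

*Step 3: the part served by one pair.* Take an implementation of accuracy $\varepsilon<A/8$. By Proposition 1, the sets

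$$T_j=\{(p,q)\in T:f_j(p)+g_j(q)\le K(p,q)+\varepsilon\}$$

cover $T$. Let $\Sigma_j$ be the part of $\Sigma$ that comes from $T_j$. For $(p,q)$ and $(\bar p,\bar q)$ in $T_j$,

$$K(\bar p,q)+K(p,\bar q)\le K(p,q)+K(\bar p,\bar q)+4\varepsilon<A. \tag{8}$$

Indeed, Proposition 1 gives this with the two terms on the left truncated at $A$, and the strict inequality removes the truncation.

By (7) and (8), every $p$ that occurs in $T_j$ lies in the compact convex set

$$P_j=\{u\in Q:\ \zeta|\ell_q(u)|\le3R\text{ for every }q\text{ that occurs in }T_j\}.$$

If $P_j$ has empty interior, then $\Sigma_j$ is a null set. Otherwise, John's ellipsoid theorem provides affine coordinates $z$ in which $P_j$ contains the unit ball and lies in the concentric ball of radius $3$. This change of coordinates acts on gradients by the inverse transpose, so it preserves volume in $\mathbb R^6$.

For $q$ occurring in $T_j$, the functions $u_1,u_2,u_3$ and $\zeta\ell_q$ are affine in $z$ and bounded on the unit ball. Their gradients are therefore bounded. By (7), the map $z\mapsto v(q^{-1}p)$ has bounded $C^2$ norm on $P_j$. Since $|\cdot|^\beta$ is convex and $C^1$, the function $F_q(z)=K(p,q)$ has bounded gradient and satisfies

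$$F_q(\bar z)\ge F_q(z)+\nabla F_q(z)\cdot(\bar z-z)-C|\bar z-z|^2\qquad\text{on }P_j.$$

Insert this twice into (8). Any two points $(z,\lambda)$ and $(\bar z,\bar\lambda)$ in the closure of $\Sigma_j$ then satisfy

$$(\lambda-\bar\lambda)\cdot(\bar z-z)\le2C|\bar z-z|^2+4\varepsilon.$$

If $\lambda+3Cz=\bar\lambda+3C\bar z$, it follows that $C|\bar z-z|^2\le4\varepsilon$. The shear $(z,\lambda)\mapsto(z,\lambda+3Cz)$ preserves volume, and its second component is bounded on $\Sigma_j$. By Fubini's theorem, the closure of $\Sigma_j$ has volume $O(\varepsilon^{3/2})$. The sets $\Sigma_j$ cover $\Sigma$, so Step 2 completes the proof. ∎

**Proposition 6 (Upper bounds for the approximative kernels).** *For $\rho_b$ we have $N_{mor}\lesssim\zeta^3\varepsilon^{-3/2}+\zeta\varepsilon^{-3/\beta}$. For $\rho_{com}$ we have $N_{mor}\lesssim M$ if $\alpha\ne8/5$, and $N_{mor}\lesssim M\log(2Z)$ if $\alpha=8/5$.*

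*Proof.* See Appendix A. ∎

## 6 Conclusion

Theorem 1 gives the accuracy that any implementation of an erosion or dilation in a PDE-G-CNN can reach with a given amount of memory. For $\alpha\le8/5$, arbitrarily high anisotropy costs only a constant factor. For larger $\alpha$ it has an unavoidable price.

The theorem also gives a rigorous reason to prefer the combined kernel of [1]. For $\alpha<8/5$, morphological pooling of the half-angle kernel needs order $\zeta^3$ times as many numbers as pooling of the combined or the exact kernel.

The bounds concern worst-case inputs, and they do not count the work of evaluating the kernels. We have not optimized the constants or run experiments. Two gaps remain. One is the logarithm for the combined kernel at $\alpha=8/5$. The other is the cost of the half-angle kernel under arbitrary encoders, which at fixed accuracy lies between orders $\zeta$ and $\zeta^3$.

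## Appendix A Proof of Proposition 6

We do not have a semigroup law for the approximative kernels. We use instead the quadratic basis functions of [5], on boxes adapted to each scale.

*Scales.* Put $r_*=r_\varepsilon$ if $\beta<2$, and $r_*=\max(r_\varepsilon,\mu/(2\zeta))$ if $\beta\ge2$. Use the scales $r=1,\frac12,\frac14,\dots$, stopping at the first one with $r\le r_*$. Assign each pair $(p,q)$ with $p\in\Omega$ and $\rho=\rho(q^{-1}p)\le R$ to the smallest scale $r\ge\rho$, or to $r=1$ if there is none. Then $\rho\lesssim r$, and at least one of the following holds:

- (a) $\rho>r/2$;
- (b) $\beta\ge2$ and $\rho\le r\le\mu/(2\zeta)$;
- (c) $\rho\le r\le r_\varepsilon$.

*Cells.* Fix a scale. Put $\sigma=\sigma(r)$ and $a=\min(r,\sigma)$, and let $s$ be a small constant. Apply Lemma 4 with $\delta=h=sa$, $h'=sr\sigma$ and $V=h^2h'$. The inverse of $B(h,h')$ is $\{|x|,|\theta|\le h,\ |y|\le h'\}$. So $\Omega$ is covered by $O(1/(a^2r\sigma))$ cells of the form

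$$p(u)=z\cdot(\mathbf y,\phi),\qquad \mathbf y=s(au_1+ir\sigma u_2),\quad\phi=sau_3,\quad u\in[-1,1]^3.$$

*Derivative bounds.* Consider an assigned pair $(p(\bar u),q)$. We continue the angle of $q^{-1}p(u)$ from $\bar u$ without reducing it modulo $2\pi$. This can only increase $\rho_b$ and $\rho_{sr}$. Let $v(u)=(b^1/r,\ b^2/(r\sigma),\ \theta/r)$, evaluated at $q^{-1}p(u)$. Since $|b^2|\le\rho_b/\zeta$ and $|b^2|\le\rho_{sr}^2/\mu$, we have $v(\bar u)=O(1)$.

Let $\mathbf b_0$ and $\theta_0$ be the values of $b^1+ib^2$ and $\theta$ at $u=0$. The group law gives

$$b^1+ib^2=\mathbf b_0e^{-i\phi/2}+\mathbf y\,e^{i(\theta_0-\phi)/2},\qquad\theta=\theta_0+\phi.$$

Solve these equations at $\bar u$ and use $a\le r$ and $a\le\sigma$. This shows that $\mathbf b_0,\theta_0=O(r)$ and $\operatorname{Im}\mathbf b_0=O(r\sigma)$. Differentiating them then shows that the first and second derivatives of $v$ are $O(s)$ on the cube. In terms of $v$,

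$$\frac{\rho_b^2}{r^2}=v_1^2+v_3^2+(\zeta\sigma)^2v_2^2,\qquad \frac{\rho_{sr}^4}{r^4}=(v_1^2+v_3^2)^2+\Big(\frac{\mu\sigma}r\Big)^2v_2^2. \tag{9}$$

*Case (c).* Either $\zeta\sigma=1$, or the kernel is the combined one and $\sigma=r$. In both situations (9) gives $K(\cdot,q)\lesssim r^\beta\le\varepsilon$ on the cell. One pair per cell serves all such $q$: take $f=0$ on the cell, and let $g(q)$ be the supremum of $K(\cdot,q)$ over the cell.

*Cases (a) and (b).* Choose a branch $\rho_*\in\{\rho_b,\rho_{sr}\}$ that dominates $\rho$ and equals it at $\bar u$. For the half-angle kernel, and in case (b), take $\rho_b$. By Lemma 1, the choice can always be made so that the coefficient of $v_2^2$ in (9) is $\asymp1$.

In case (a), $v$ stays bounded away from $0$ if $s$ is small. In case (b), $\rho_b^\beta$ is $C^2$ even at $v=0$. So $\rho_*^\beta/r^\beta$ has bounded $C^2$ norm on the cube. The function $G(u)=K(p(u),q)/r^\beta$ therefore satisfies

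$$G(u)\le G(\bar u)+\lambda\cdot(u-\bar u)+C|u-\bar u|^2\qquad\text{for some }|\lambda|\le C.$$

Let $w$ range over a set of $O((r^\beta/\varepsilon)^{3/2})$ points that is $\sqrt{\varepsilon/r^\beta}$-dense in $[-2,2]^3$. Define

$$f_w(p(u))=2Cr^\beta|u-w|^2,\qquad g_w(q)=\sup_u\big(K(p(u),q)-f_w(p(u))\big).$$

Then $f_w+g_w\ge K$ on the cell. Choose $w$ nearest to $w^*=\bar u-\lambda/(4C)$, and write $\Delta=u-\bar u$. We get

$$\big(G(u)-2C|u-w|^2\big)-\big(G(\bar u)-2C|\bar u-w|^2\big)\le4C(w-w^*)\cdot\Delta-C|\Delta|^2\le4C|w-w^*|^2.$$

Hence $f_w+g_w\le K+4C\varepsilon$ at the assigned pair.

Extend every $f$ by a large constant outside its cell, so that $f+g\ge A$ there. Proposition 1 now gives accuracy $O(\varepsilon)$.

*Counting.* The number of pairs $(f,g)$ is at most a constant times

$$\varepsilon^{-3/2}\sum_r\frac{r^{3\beta/2}}{a^2r\sigma}.$$

For $\rho_{com}$ we have $a=r$. If $\beta\ge2$, all scales satisfy $r\gtrsim1/Z$, and the summands are $\asymp r^{3\beta/2-4}$. The total is $O(M)$ unless $\beta=8/3$, in which case there are $O(\log(2Z))$ summands of equal order. If $\beta<2$, the summands grow geometrically as $r$ decreases, and the last one gives $O(M)$.

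For $\rho_b$, each summand is at most $\zeta^3r^{3\beta/2-1}+\zeta r^{3\beta/2-3}$. The first terms sum to $O(\zeta^3)$. If $\beta\ge2$, then $r\gtrsim1/\zeta$, so each second term is at most a constant times the first. If $\beta<2$, the second terms contribute $O(\zeta\varepsilon^{-3/\beta})$ to the total. Dividing $\varepsilon$ by a constant completes the proof. ∎
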